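# NECESSITY OF THE CLARKE SUBDIFFERENTIAL IN MULTIPLIER RULES WITH THREE EQUALITY CONSTRAINTS AND AN ARBITRARY CLOSED SET

Claude

*Autonomous unpublished manuscript*

In this paper, we determine which closed convex sets can replace the gradient of an equality constraint in the multiplier rule when the set constraint is an arbitrary closed set. Let $h$ be any real function on $\mathbb R^n$, and consider all problems whose equality constraints are $h(x_j)=y_j$, $j=1,\dots,q$. For $q\ge3$, the Fritz John rule holds in all of them, with a closed convex set $A$ in the role of $\nabla h(\bar x)$, if and only if $h$ is Lipschitz near $\bar x$ and $A$ contains its Clarke subdifferential. For compact $A$, the same condition characterizes existence and boundedness of strong Karush–Kuhn–Tucker multipliers at properly efficient and isolated efficient solutions, under a Mangasarian–Fromovitz type qualification. The number three is sharp, and for semialgebraic $h$ the sharp number is two. For $q=1$ and Lipschitz $h$, a compact convex set works exactly when it is a convexificator.

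*AMS 2020 Subject Classification:* 49J52, 90C46, 90C29.

*Key words:* multiplier rule, Clarke subdifferential, convexificator, strict differentiability, strong KKT multipliers, proper and isolated efficiency.

## 1. INTRODUCTION

A multiplier rule for a multiobjective program is most informative when every objective has a positive multiplier. One then speaks of strong Karush–Kuhn–Tucker (KKT) conditions. For smooth scalar programs, Gauvin [7] showed that the Mangasarian–Fromovitz condition is what makes the multiplier set nonempty and bounded. For nonsmooth programs, one must first decide which sets take the place of gradients. Clarke's rule [3, 4] uses his subdifferential, and it covers Lipschitz equalities, Lipschitz inequalities and any closed set constraint.

Smaller sets give sharper conditions, and many have been proposed. They include the subdifferential of Michel and Penot [14] and the convexificators of Demyanov, Jeyakumar and Luc [5, 12]. Li and Zhang [13] used convexificators to study bounded multiplier sets. Ansari Ardali and Nobakhtian [1] obtained nonempty bounded sets of strong KKT multipliers at properly efficient and isolated efficient solutions, with arbitrary bounded upper semi-regular convexificators for the objectives and the inequalities.

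Equality constraints have been harder to treat. In [1] they are continuously differentiable, and the Clarke tangent cone of the set constraint has interior points. Halkin [9] needs only differentiability at the solution and continuity near it, but does not allow a general set constraint. Ioffe [11] proves a Michel–Penot rule for Lipschitz equalities on a convex set. Treiman [19] allows closed sets, but either combines his generalized gradient with that of Mordukhovich or assumes a stability property; see also [21, 22]. This leaves a basic question. *In the generality of Clarke's rule, is there any function for which a smaller convex set can be used?*

Two kinds of earlier results bear on it. The minimality theorems of Ioffe [10] and of Mordukhovich and Shao [15] assume that the subdifferential is upper semicontinuous, a property that pointwise constructions give up. Closer to our work, Bressan [2] constructed two closed sets in $\mathbb R^4$ that meet at a single point, although the Clarke cone of one and a Boltyanskii cone of the other are strongly transversal. Sussmann [18] deduced that certain versions of the maximum principle fail with the Clarke normal cone. Motta, Palladino and Rampazzo [16] recently gave conditions on the set that remove this obstruction. The counterexamples in [2, 18] use data built for the purpose, so they do not tell what happens for a prescribed function.

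In this work, we answer the question in the negative, one function at a time. We fix a function $h$, with no regularity assumed, and consider all problems with $q$ equality constraints $h(x_j)=y_j$ and a closed set constraint. For $q\ge3$, a closed convex set can serve as the derivative of $h$ at $\bar x$ in all these problems if and only if $h$ is Lipschitz near $\bar x$ and the set contains the Clarke subdifferential (Theorem 3.7). Thus both the Lipschitz hypothesis and Clarke's construction are consequences of the multiplier rule.

It follows that the classical Lagrange rule holds in all these problems only if $h$ is strictly differentiable. It also follows that Clarke's is the least closed convex subdifferential that obeys the rule and is compatible with adding variables and linear terms. No semicontinuity axiom is needed. We also obtain a necessary and sufficient condition for the conclusions of [1] to hold in these problems on arbitrary closed sets (Theorem 3.12).

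For semialgebraic $h$, two equality constraints already force the Clarke subdifferential. For general $h$, two do not, and we do not describe all sets that work in that case. With one Lipschitz equality constraint, every compact convex convexificator works.

The idea that a set can be almost invariant along its Clarke tangent directions and still miss a transversal set is Bressan's. Behind it lies the classical fact that continuous multifunctions need not obey Brouwer's theorem [8]. The new steps are to find, in every graph, places where this can be exploited, and to pass between these possibly isolated places with the help of a third constraint.

The paper is organized as follows. Section 2 fixes notation and lists the known results that we use. Section 3 gives the construction, the characterization and its consequences for strong KKT multipliers, and ends with the cases of one and two constraints.

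## 2. PRELIMINARIES

All spaces are Euclidean. We write $\operatorname{co}$ and $\operatorname{cl}$ for convex hull and closure. For a closed set $C$ and $z\in C$, the contingent cone, the Clarke tangent cone and the Clarke normal cone are

$$
\begin{aligned}
T^B(C,z)&=\{d:\ \exists\, t_k\downarrow0,\ \exists\, d_k\to d,\ z+t_kd_k\in C\},\\
T^c(C,z)&=\{d:\ \forall\, z_k\to z \text{ in } C,\ \forall\, t_k\downarrow0,\ \exists\, d_k\to d,\ z_k+t_kd_k\in C\},\\
N^c(C,z)&=\{\zeta:\ \langle\zeta,d\rangle\le0\ \ \forall d\in T^c(C,z)\}.
\end{aligned}
$$

The cone $T^c(C,z)$ is closed, convex and contained in $T^B(C,z)$.

For a map $F$ into a metric space, $\operatorname{lip}F(z)$ is the infimum of the Lipschitz constants of $F$ on relative neighborhoods of $z$. If $\operatorname{lip}F\le\varepsilon$ on a convex set, then $F$ is $\varepsilon$-Lipschitz there. Nonempty compact sets carry the Hausdorff metric $d_H$.

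The Dini derivatives $h^-(x;v)$ and $h^+(x;v)$ are the lower and upper limits of $(h(x+tv)-h(x))/t$ as $t\downarrow0$. A closed set $A$ is called

- a *convexificator* of $h$ at $x$ [12] if, for all $v$,
$$h^-(x;v)\le\sup_{a\in A}\langle a,v\rangle\quad\text{and}\quad h^+(x;v)\ge\inf_{a\in A}\langle a,v\rangle;$$
- an *upper semi-regular convexificator* of $h$ at $x$ [6] if $h^+(x;v)\le\sup_{a\in A}\langle a,v\rangle$ for all $v$.

If $h$ is Lipschitz near $x$, its Clarke subdifferential $\partial^ch(x)$ is the compact convex set with support function

$$h^\circ(x;v)=\limsup_{x'\to x,\ t\downarrow0}\frac{h(x'+tv)-h(x')}{t}.$$

THEOREM 2.1 ([4, Theorem 6.1.1], with the sum rule). *Let $\bar z$ be a local minimizer of $f$ subject to $g_i\le0$, $h_j=0$ and $z\in C$. Assume that $C$ is closed and that the finitely many functions involved are Lipschitz near $\bar z$. Then there are $\lambda\ge0$, $\mu_i\ge0$ and $\gamma_j\in\mathbb R$, not all zero, such that $\mu_ig_i(\bar z)=0$ and*

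$$0\in\lambda\partial^cf(\bar z)+\sum_i\mu_i\partial^cg_i(\bar z)+\sum_j\gamma_j\partial^ch_j(\bar z)+N^c(C,\bar z).$$

The next two standard lemmas are needed only for the sharpness results.

LEMMA 2.2 ([17, Theorem 6.42]). *Let $C$ be closed with $0\in C$, and let $M$ be a linear subspace such that $T^c(C,0)+M$ is the whole space. Then $T^c(C,0)\cap M\subset T^c(C\cap M,0)$.*

LEMMA 2.3. *Let $C$ be closed, $0\in C$, $d\in T^c(C,0)$ and $\varepsilon>0$. For all small $\delta>0$, every $z\in C$ with $\|z\|\le\delta$ is the initial point of a curve $c:[0,\delta]\to C$ satisfying*

$$\|c(t)-c(t')-(t-t')d\|\le\varepsilon|t-t'|\qquad\text{for all } t,t'.$$

*Proof.* There is $r>0$ such that, for $z\in C$ with $\|z\|\le r$ and $0<\tau\le r$, some $z'\in C$ satisfies $\|z'-z-\tau d\|\le\varepsilon\tau$. Let $\delta\le r/(1+\|d\|+\varepsilon)$. Iterate this step $N$ times with $\tau=\delta/N$, interpolate linearly, and apply the Arzelà–Ascoli theorem as $N\to\infty$. $\square$

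If $f$ is $C^1$ and $\langle\nabla f(0),d\rangle<0$, then $f$ strictly decreases along these curves once $\varepsilon$ and $\delta$ are small.

Finally, we recall three facts about semialgebraic objects; see [20]. Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic multifunction with nonempty values has a semialgebraic selection. A semialgebraic function $\psi$ of $t>0$ has a convergent Puiseux expansion at $0$, so it is $C^1$ for small $t$ and

$$\psi'(t)=O(|\psi(t)|/t)\qquad(t\downarrow0).\tag{2.1}$$

## 3. MAIN RESULTS

Fix an arbitrary function $h:\mathbb R^n\to\mathbb R$ and a point $\bar x$. After a translation, we assume that $\bar x=0$ and $h(0)=0$. Let $E=\mathbb R^n\times\mathbb R$, and let $S\subset E$ be the graph of $h$. For $l\ge0$ and $q\ge1$, we write the points of $Z=\mathbb R^l\times E^q$ as

$$z=(w,(x_1,y_1),\dots,(x_q,y_q)),$$

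and we call $(x_j,y_j)$ the $j$th *block*. Our equality constraints are

$$h_j(z):=h(x_j)-y_j=0,\qquad j\in J=\{1,\dots,q\}.$$

For $A\subset\mathbb R^n$, let $A_j\subset Z$ consist of the vectors whose $j$th block is $(a,-1)$ with $a\in A$ and whose other coordinates vanish. If $A=\{\nabla h(0)\}$, then $A_j=\{\nabla h_j(0)\}$.

*Definition 3.1.* A nonempty set $A\subset\mathbb R^n$ is *$q$-admissible* for $h$ at $0$ if the following holds for every $l$, every closed set $C\subset Z$ and every $C^1$ function $f$. If $0$ is a local minimizer of $f$ on $\{z\in C: h_j(z)=0,\ j\in J\}$, then there are $\lambda\ge0$ and $\gamma\in\mathbb R^q$, not both zero, with

$$0\in\lambda\nabla f(0)+\sum_{j\in J}\gamma_jA_j+N^c(C,0).\tag{3.1}$$

We shall build sets $C$ that avoid $\mathbb R\times S^q$, except at the origin, and are tangent in each block to a prescribed direction.

*Definition 3.2.* If $h$ is Lipschitz near $0$, its *extreme directions* are the vectors $\bar e=(v,h^\circ(0;v))$ with $\|v\|=1$. Otherwise its only extreme direction is $\bar e=(0,1)$.

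A *gate of length $r$* is a quadruple $(p,b,e,\rho)\in E^3\times(0,\infty)$ such that

$$p+\sigma b+se\notin S\qquad\text{whenever }\ \sigma=\pm1,\quad |s|\le r,\quad \sigma s\ge-\rho.\tag{3.2}$$

A gate thus consists of two parallel segments that miss the graph, extend in opposite directions, and run side by side for $|s|\le\rho$. A block may have to cross $S$ when it changes from one segment to the other. If two blocks are at gates, one can cross while the other keeps the point infeasible. A third block is then free to move to a new gate.

We first show that narrow gates always exist, at all small scales.

LEMMA 3.3. *Let $\bar e$ be an extreme direction and $0<\varepsilon<1$. For all small $r>0$ and all $\delta>0$, there are $c,e\in E$ with $\|c\|\le\delta$ and $\|e-\bar e\|\le\varepsilon$ that have the following property. For every sufficiently small $\rho>0$, there is a gate $(p,b,e,\rho)$ of length $r$ with*

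$$\|p-c\|\le3\rho,\qquad\|b\|\le\varepsilon\rho.$$

*Proof.* Suppose first that $h$ is Lipschitz near $0$. Write $\bar e=(v,\xi)$ and put $\eta=\xi+\varepsilon/3$. For small $r$, the function $h$ is Lipschitz on the closed ball of radius $2r$ about $0$, and $h(x+sv)-h(x)\le\eta s$ whenever $s>0$ and both points lie in this ball.

Arbitrarily near $0$ there are segments in the direction $v$ on which the mean slope of $h$ exceeds $\xi-\varepsilon/3$. By absolute continuity, such a segment contains a point $x$ for which $s\mapsto h(x+sv)$ has a derivative greater than $\xi-\varepsilon/3$ at $s=0$. Choose $x$ so that $c=(x,h(x))$ has norm at most $\min\{\delta,r\}$. The function

$$\phi(s)=h(x)+\eta s-h(x+sv)$$

is nondecreasing on $[-r,r]$, with $\phi(0)=0$ and $0\le\phi'(0)<\varepsilon$. Hence $|\phi(\pm\rho)|<\varepsilon\rho$ for small $\rho$. Take $p=c$, $b=(0,\varepsilon\rho)$ and $e=(v,\eta)$. The height of $p+\sigma b+se$ above the graph is $\phi(s)+\sigma\varepsilon\rho$. In the range of (3.2), this number is nonzero and has the sign of $\sigma$.

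Now suppose that $h$ is not Lipschitz near $0$. We claim that there is a point $x_*$ with $\|(x_*,h(x_*))\|\le\delta$ such that, for every small $\rho$, some $x$ satisfies

$$\|x-x_*\|\le\varepsilon\rho,\qquad|h(x)-h(x_*)|>4\rho.\tag{3.3}$$

If $h$ is discontinuous at $0$, take $x_*=0$. Otherwise choose a ball about $0$ on which $\|(x,h(x))\|\le\delta$. It contains points $x',x''$ with

$$|h(x')-h(x'')|>(16/\varepsilon)\|x'-x''\|.$$

One half of the segment $[x',x'']$ satisfies the same inequality. Repeated bisection gives nested segments with this property; let $x_*$ be their common point. For small $\rho$, one of them has length in $(\varepsilon\rho/2,\varepsilon\rho]$. The values of $h$ at its endpoints differ by more than $8\rho$, so one endpoint satisfies (3.3). This proves the claim.

Label the points $x,x_*$ as $x^+,x^-$ so that $h(x^+)<h(x^-)$. Put $y=h(x_*)\pm2\rho$, with the sign of $h(x)-h(x_*)$. Then $h(x^+)\le y-2\rho$ and $h(x^-)\ge y+2\rho$. Take

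$$c=(x_*,h(x_*)),\quad p=\Big(\frac{x^++x^-}{2},\,y\Big),\quad b=\Big(\frac{x^+-x^-}{2},\,0\Big),\quad e=(0,1).$$

Since $p\pm b+se=(x^\pm,y+s)$, this is a gate of any length. The two estimates follow from (3.3). $\square$

The next lemma coordinates the crossings. Let $q\ge2$, let $\mathbf i_1,\dots,\mathbf i_q$ be the standard basis of $\mathbb R^q$, and put $V=\{\pm\mathbf i_1,\dots,\pm\mathbf i_q\}$. Define

$$W=\{\omega\in[0,1]^V:\ \omega_\alpha=\omega_\beta=1\text{ for some orthogonal }\alpha,\beta\in V\},$$

equipped with the maximum norm. We write $\omega_{j,\sigma}$ for the coordinate indexed by $\sigma\mathbf i_j$.

LEMMA 3.4. *There is a semialgebraic multifunction $\Psi:W\rightrightarrows[-1,1]^q$ with nonempty compact values such that*

(i) *for each $u\in\Psi(\omega)$ there are $j\in J$ and $\sigma=\pm1$ with $u_j=\sigma$ and $\omega_{j,\sigma}>0$;*

(ii) $d_H(\Psi(\omega),\Psi(\omega'))\le8\|\omega-\omega'\|_\infty$.

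*Proof.* For orthogonal $\alpha,\beta\in V$, let $\pi_{\alpha\beta}:[0,1]\to[-1,1]^q$ traverse the broken line from $\alpha$ through $\alpha+\beta$ to $\beta$ at speed $2$. Put

$$\ell_{\alpha\beta}(\omega)=(2\omega_\alpha-1)\min\{1,2\omega_\beta\},\qquad
\Psi(\omega)=\bigcup_{\alpha\perp\beta,\ \omega_\alpha\ge1/2}\pi_{\alpha\beta}\big([0,\ell_{\alpha\beta}(\omega)]\big).$$

If $\omega_\beta=0$, the corresponding arc is $\{\alpha\}$. Otherwise both weights are positive, and each point $u$ of the arc has $\langle\alpha,u\rangle=1$ or $\langle\beta,u\rangle=1$. This proves (i).

Let $\delta=\|\omega-\omega'\|_\infty$, and let $u$ belong to the arc of $\Psi(\omega)$ indexed by $(\alpha,\beta)$. If $\omega'_\alpha\ge1/2$, then $|\ell_{\alpha\beta}(\omega)-\ell_{\alpha\beta}(\omega')|\le4\delta$, so $u$ is within $8\delta$ of $\Psi(\omega')$.

If $\omega'_\alpha<1/2$, then $\ell_{\alpha\beta}(\omega)\le2\delta$, so $\|u-\alpha\|\le4\delta$. Since $\omega'\in W$, there is $\beta'\perp\alpha$ with $\omega'_{\beta'}=1$. Then $\ell_{\beta'\alpha}(\omega')=2\omega'_\alpha\ge1-2\delta$, so $\alpha$ is within $4\delta$ of $\Psi(\omega')$. Exchanging $\omega$ and $\omega'$ completes the proof of (ii). $\square$

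In the construction we take $l=1$ and write $t$ for $w$. Put

$$Q=\{(t,s)\in\mathbb R\times\mathbb R^q:\ |s_j|\le t,\ j\in J\},\qquad Q_\tau=\{(t,s)\in Q:\ 0<t\le\tau\}.$$

LEMMA 3.5. *Let $q\ge2$, $\bar e\in E$ and $\bar t>0$. Let $P_j,B_j,D_j:(0,\bar t\,]\to E$ for $j\in J$, and $\omega:Q_{\bar t}\to W$, be locally Lipschitz. Suppose that, for each $j$,*

(a) *$\omega_{j,\sigma}(t,s)>0$ implies $P_j(t)+\sigma B_j(t)+s_jD_j(t)\notin S$;*

(b) *as $t\downarrow0$, we have $P_j(t)\to0$, $B_j(t)\to0$, $D_j(t)\to\bar e$ and*

$$\operatorname{lip}P_j(t)+\operatorname{lip}B_j(t)+t\operatorname{lip}D_j(t)+\|B_j(t)\|\sup_s\operatorname{lip}\omega(t,s)\to0.$$

*Then there is a compact set $C\subset\mathbb R\times E^q$ such that*

$$C\cap(\mathbb R\times S^q)=\{0\},\tag{3.4}$$

$$T^c(C,0)=T^B(C,0)=\{(t,s_1\bar e,\dots,s_q\bar e):\ (t,s)\in Q\}.\tag{3.5}$$

*If the given maps are semialgebraic, so is $C$.*

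*Proof.* For $(t,s)\in Q_{\bar t}$, define the compact set

$$R(t,s)=\Big\{\big(P_j(t)+u_jB_j(t)+s_j(D_j(t)-\bar e)\big)_{j\in J}:\ u\in\Psi(\omega(t,s))\Big\}.$$

By Lemma 3.4(ii), $\operatorname{lip}R(t,s)$ is at most

$$\sum_{j}\Big(\operatorname{lip}P_j(t)+\operatorname{lip}B_j(t)+t\operatorname{lip}D_j(t)+\|D_j(t)-\bar e\|+8\|B_j(t)\|\operatorname{lip}\omega(t,s)\Big).$$

By (b), setting $R(0,0)=\{0\}$ extends $R$ continuously to $\operatorname{cl}Q_{\bar t}$. Since $Q_\tau$ is convex, the Lipschitz constant of $R$ on $\operatorname{cl}Q_\tau$ tends to $0$ with $\tau$. Let $L(t,s)=(t,s_1\bar e,\dots,s_q\bar e)$ and

$$C=\{L\zeta+(0,r):\ \zeta\in\operatorname{cl}Q_{\bar t},\ r\in R(\zeta)\}.$$

This set is compact, and it is semialgebraic if the data are.

The only point of $C$ with $t=0$ is the origin. A point with $t>0$ has blocks $P_j(t)+u_jB_j(t)+s_jD_j(t)$ with $u\in\Psi(\omega(t,s))$. By Lemma 3.4(i) and (a), at least one block lies outside $S$. This gives (3.4).

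Let $z_k=L\zeta_k+(0,r_k)\to0$ in $C$, let $\tau_k\downarrow0$, and let $d\in Q$. The first coordinate of $\zeta_k$ tends to $0$, so $\zeta_k\to0$. Also $\zeta_k+\tau_kd\in Q$. Hence, for large $k$, there are $r_k'\in R(\zeta_k+\tau_kd)$ with $\|r'_k-r_k\|=o(\tau_k)$. It follows that $Ld\in T^c(C,0)$.

Conversely, $r\in R(t,s)$ implies $\|r\|=o(t)$. So the distance from $z\in C$ to the closed cone $L(Q)$ is $o(\|z\|)$, and $T^B(C,0)\subset L(Q)$. This gives (3.5). $\square$

THEOREM 3.6. *Let $h$ be arbitrary, and let $\bar e$ be an extreme direction of $h$. For every $q\ge3$, there is a compact set $C$ satisfying (3.4) and (3.5). If $h$ is semialgebraic, there is a semialgebraic such set for every $q\ge2$.*

*Proof.* We verify the hypotheses of Lemma 3.5. It suffices to treat $q=3$ in the general case and $q=2$ in the semialgebraic case. For any further block we take $P_j=B_j=0$, $D_j=\bar e$ and $\omega_{j,\pm1}=0$.

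*Step 1: a sequence of gates with comparable consecutive scales.* Choose a nonincreasing sequence $\varepsilon_k\to0$ in $(0,1)$, $k\ge k_0$, that decreases so slowly that Lemma 3.3 applies with

$$\varepsilon=\varepsilon_k,\qquad r=20\cdot2^{-k},\qquad\delta=4^{-k}.$$

Let $c^k$ and $e^k$ be the resulting vectors. Choose integers $m_k\ge2k$, with $m_{k+1}\ge m_k+3$, such that the conclusion of the lemma holds for all $\rho\le2^{-m_k}$. For $m_k\le m<m_{k+1}$, put $k(m)=k$ and choose a gate $\Gamma_m=(p_m,b_m,e_m,2^{-m})$ of length $20\cdot2^{-k}$ with

$$e_m=e^k,\qquad\|p_m-c^k\|\le3\cdot2^{-m},\qquad\|b_m\|\le\varepsilon_k2^{-m}.$$

Then $p_m\to0$, $b_m\to0$ and $e_m\to\bar e$. Also $k(m+3)\le k(m)+1$.

*Step 2: the time intervals.* Put $\tau_m=2^{-m/2}$ if $k(m+3)=k(m)$, and $\tau_m=2^{-k(m)}$ otherwise. Since $m\ge2k(m)$, we always have $\tau_m\ge2^{-m/2}$. The second case occurs three times for each value of $k$. Therefore

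$$t_m:=\sum_{i\ge m}\tau_i\le4\cdot2^{-m/2}+6\cdot2^{-k(m)}\le10\cdot2^{-k(m)}.$$

In particular, each of $\Gamma_m,\dots,\Gamma_{m+3}$ has length at least $t_m$. Moreover,

$$\|p_m-p_{m+3}\|+\|b_m-b_{m+3}\|+t_m\|e_m-e_{m+3}\|=o(\tau_m).\tag{3.6}$$

Indeed, in the first case the left side is at most $8\cdot2^{-m}$. In the second case it is at most $8\cdot2^{-m}+2\cdot4^{-k}+20\varepsilon_k2^{-k}$, where $k=k(m)$.

*Step 3: moving one block at a time.* Assign $\Gamma_m$ to the block $j\equiv m\pmod3$. We say that block $j$ is *at* $\Gamma_m$ at time $t$ if $(P_j,B_j,D_j)(t)=(p_m,b_m,e_m)$. On $[t_{m+1},t_m]$, we define these maps and auxiliary functions $\theta_j$ as follows.

- The two blocks $j\not\equiv m$ stay at $\Gamma_{m+1}$ and $\Gamma_{m+2}$, and for them $\theta_j=1$.
- The block $j\equiv m$ is at $\Gamma_m$ on the upper third of the interval and at $\Gamma_{m+3}$ on the lower third. On the middle third, $(P_j,B_j,D_j)$ is affine. The function $\theta_j$ equals $1$ at both endpoints, vanishes on the middle third, and is affine on each outer third.

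The definitions on adjacent intervals agree at their common endpoint. Let

$$\chi(a)=\min\{1,\max\{0,1+a\}\}.$$

Where $\theta_j(t)>0$, the schedule places block $j$ at a gate $\Gamma_i$, and we put

$$\omega_{j,\sigma}(t,s)=\theta_j(t)\,\chi(2^i\sigma s_j).$$

Where $\theta_j(t)=0$, we put $\omega_{j,\sigma}(t,s)=0$.

At every time, two of the $\theta_j$ equal $1$. Since $\chi=1$ on $[0,\infty)$, the map $\omega$ takes values in $W$. If $\omega_{j,\sigma}(t,s)>0$, then $\sigma s_j>-2^{-i}$, and $|s_j|\le t_m$ does not exceed the length of $\Gamma_i$. So (a) follows from (3.2).

For $t\in[t_{m+1},t_m]$, the map $\omega$ is Lipschitz with constant at most $3/\tau_m+2^{m+3}\le11\cdot2^m$. On the same interval, $\|B_j(t)\|\le\varepsilon_{k(m)}2^{-m}$ for all three blocks. Together with (3.6), these bounds give (b). The first assertion is proved.

*Step 4: the semialgebraic case.* Let $\varepsilon(t)$ be the infimum of $\|b\|/\rho+\|e-\bar e\|$ over all gates of length $t$ with $\|p\|\le t^2$ and $\rho\le t^2$. By Lemma 3.3, it is finite for small $t$ and tends to $0$. It is a semialgebraic function. We can therefore select such gates $(p(t),b(t),e(t),\rho(t))$ semialgebraically, with

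$$\|b(t)\|/\rho(t)+\|e(t)-\bar e\|\le\varepsilon(t)+t.$$

They are $C^1$ on some interval $(0,\bar t\,]$. Applying (2.1) to the coordinates of $p$, $b$, $\rho$ and $e-\bar e$, we see that $p'$, $b'$, $\rho'$ and $te'$ tend to $0$.

For $j=1,2$, put $(P_j,B_j,D_j)=(p,b,e)$ and $\omega_{j,\sigma}(t,s)=\chi(\sigma s_j/\rho(t))$. Then $\omega$ takes values in $W$, and (a) holds. Since $\chi$ is locally constant outside $[-1,0]$, we have $\operatorname{lip}\omega\le(1+|\rho'|)/\rho$. Hence (b) holds too. $\square$

We can now prove the main result.

THEOREM 3.7. *Let $h:\mathbb R^n\to\mathbb R$ be any function with $h(0)=0$, and let $A\subset\mathbb R^n$ be nonempty, closed and convex. Suppose that $q\ge3$, or that $q\ge2$ and $h$ is semialgebraic. Then $A$ is $q$-admissible if and only if*

$$h\text{ is Lipschitz near }0\quad\text{and}\quad\partial^ch(0)\subset A.\tag{3.7}$$

*If (3.7) fails, the rule fails in a problem with a linear objective, a compact set $C$ satisfying $T^c(C,0)=T^B(C,0)$, and feasible set $\{0\}$. If $h$ is semialgebraic, $C$ can be taken semialgebraic.*

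*Proof.* If (3.7) holds, then $\partial^ch_j(0)\subset A_j$, and Theorem 2.1 shows that $A$ is admissible.

Suppose that (3.7) fails. Then some extreme direction $\bar e$ satisfies

$$\langle(a,-1),\bar e\rangle<0\qquad\text{for all }a\in A.\tag{3.8}$$

If $h$ is not Lipschitz near $0$, this is clear for $\bar e=(0,1)$. Otherwise, separating a point of $\partial^ch(0)$ from $A$ gives a unit vector $v$ with $\sup_{a\in A}\langle a,v\rangle<h^\circ(0;v)$, and we take $\bar e=(v,h^\circ(0;v))$.

Take $C$ from Theorem 3.6, and let $f(z)=-t$. By (3.4), the origin is the only feasible point, so it is a minimizer. Suppose that $\lambda\ge0$ and $\gamma$ satisfy (3.1). By (3.5), there are $a_j\in A$ such that

$$-\lambda t+\sum_j\gamma_js_j\langle(a_j,-1),\bar e\rangle\ge0\qquad\text{for all }(t,s)\in Q.$$

Taking $(t,s)=(1,0)$ gives $\lambda=0$. Taking $(t,s)=(1,\pm\mathbf i_j)$ and using (3.8) then gives $\gamma_j=0$. Thus $A$ is not $q$-admissible. $\square$

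COROLLARY 3.8. *A singleton $\{a\}$ is 3-admissible for $h$ at a point if and only if $h$ is strictly differentiable there with derivative $a$. In particular, the gradient of a differentiable function is 3-admissible at every point of an open set if and only if the function is $C^1$ on that set.*

*Proof.* By [4, Proposition 2.2.4 and its Corollary], condition (3.7) with $A=\{a\}$ is strict differentiability, and strict differentiability throughout an open set is the $C^1$ property. $\square$

COROLLARY 3.9. *Let $\partial$ assign a nonempty set of vectors to each locally Lipschitz function on a Euclidean space and each point. Assume that*

$$\partial h_j(z)\subset(\partial h(x_j))_j\qquad\text{whenever }h_j(z)=h(x_j)-y_j.\tag{3.9}$$

*Suppose that the Fritz John rule holds with $\partial$ and $N^c$ for every problem with a linear objective, three locally Lipschitz equality constraints and a closed set constraint, the objective entering through its gradient. Then*

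$$\partial^ch(x)\subset\operatorname{cl}\operatorname{co}\partial h(x)\qquad\text{for all }h\text{ and }x.$$

*In particular, if the sets $\partial h(x)$ are closed, convex and contained in $\partial^ch(x)$, then $\partial=\partial^c$.*

*Proof.* Otherwise apply Theorem 3.7, translated to $x$, with $A=\operatorname{cl}\operatorname{co}\partial h(x)$. By (3.9), the resulting problem has no multipliers for $\partial$. $\square$

*Remark 3.10.* The Michel–Penot subdifferential satisfies (3.9). So Ioffe's rule [11] does not extend from convex to closed sets, and every function whose Michel–Penot and Clarke subdifferentials differ produces a counterexample.

The choice of normal cone is not the cause of the failure. By (3.5), the Fréchet, Mordukhovich and Clarke normal cones of our sets coincide at $0$.

Nor is it essential that the three constraints use the same function. Steps 1–3 compare the positions and directions of two gates only when they belong to the same block. The proof therefore applies unchanged to three functions in separate variables, each with a closed convex set violating (3.7).

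We now turn to the multiobjective problem

$$(P)\qquad\min\ (f_k(z))_{k\in K}\quad\text{s.t.}\quad g_i(z)\le0\ (i\in I),\quad h_j(z)=0\ (j\in J),\quad z\in C.$$

Here $K\ne\emptyset$ and $I$ are finite, $C\subset Z$ is closed, and $0$ is feasible. As in [1], the functions $f_k$ and $g_i$ are Lipschitz near $0$ and come with bounded upper semi-regular convexificators at $0$. We denote their convex hulls, which are compact, by $F_k$ and $G_i$. We normalize $f_k(0)=0$.

*Definition 3.11.* The origin is *locally properly efficient* if it is a local minimizer of $\sum_k\eta_kf_k$ on the feasible set, for some $\eta_k>0$. It is *locally isolated efficient* if, for some $M>0$, we have $\max_kf_k(z)\ge M\|z\|$ for all feasible $z$ near $0$.

Consider the system

$$0\in\sum_k\lambda_kF_k+\sum_i\mu_iG_i+\sum_j\gamma_jA_j+N^c(C,0),\qquad\mu_i\ge0,\quad\mu_ig_i(0)=0.\tag{3.10}$$

The set $\Lambda_A$ of *strong KKT multipliers* consists of its solutions $(\lambda,\mu,\gamma)$ with all $\lambda_k>0$ and $\sum_k\lambda_k=1$. We say that (CQ) holds if every solution with $\lambda=0$ has $(\mu,\gamma)=0$.

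Condition (CQ) is the dual form of the Mangasarian–Fromovitz condition.

THEOREM 3.12. *Let $h$ and $q$ be as in Theorem 3.7, and let $A$ be nonempty, compact and convex. The following are equivalent.*

(i) *$\Lambda_A$ is nonempty and bounded for every problem $(P)$ in which (CQ) holds and $0$ is locally properly efficient.*

(ii) *$\Lambda_A$ is nonempty and bounded for every problem $(P)$ in which (CQ) holds and $0$ is locally isolated efficient.*

(iii) *$h$ is Lipschitz near $0$ and $\partial^ch(0)\subset A$.*

*Proof.* Suppose that (iii) fails. Take the set $C$ from the proof of Theorem 3.7, no inequalities, and $f_k(z)=-t$ with $F_k=\{\nabla f_k\}$ for all $k$. The feasible set is $\{0\}$, so the origin is both properly and isolated efficient. That proof shows that (3.10) has no nonzero solution with all $\lambda_k\ge0$. Hence (CQ) holds and $\Lambda_A=\emptyset$, so (i) and (ii) fail.

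Now assume (iii) and (CQ). We reduce to Clarke's rule. In the properly efficient case, put

$$\varphi=\sum_k\eta_kf_k,\qquad\Phi=\sum_k\eta_kF_k.$$

In the isolated case, take a small $\delta>0$ and put

$$\varphi=\max_kf_k+\delta\sum_kf_k,\qquad\Phi=\operatorname{co}\bigcup_kF_k+\delta\sum_kF_k.$$

In both cases $0$ is a local minimizer of $\varphi$ on the feasible set, and $\Phi$ is a compact convex upper semi-regular convexificator of $\varphi$ at $0$. Moreover, each element of $\Phi$ belongs to $\sum_k\lambda_kF_k$ for some positive numbers $\lambda_k$.

Write $\Phi^*$ and $G_i^*$ for the support functions. Lipschitz continuity and compactness of the unit sphere give $\varphi(z)\le\Phi^*(z)+o(\|z\|)$, and likewise $g_i(z)\le G_i^*(z)+o(\|z\|)$ for active $i$. Thus, for each $\varepsilon>0$, the origin is a local minimizer of $\Phi^*(z)+\varepsilon\|z\|$ subject to

$$G_i^*(z)+\varepsilon\|z\|\le0\ \ (i\text{ active}),\qquad h_j(z)=0\ \ (j\in J),\qquad z\in C.$$

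Apply Theorem 2.1, normalize the multipliers, and let $\varepsilon\downarrow0$ along a subsequence. We obtain $(\lambda_0,\mu,\gamma)\ne0$, with $\lambda_0\ge0$, $\mu_i\ge0$ and $\mu_i=0$ for inactive $i$, such that

$$0\in\lambda_0\Phi+\sum_i\mu_iG_i+\sum_j\gamma_jA_j+N^c(C,0).$$

By (CQ), $\lambda_0>0$. After rescaling we get an element of $\Lambda_A$.

If $\Lambda_A$ were unbounded, we could divide (3.10) by $\|(\mu,\gamma)\|$ along an unbounded sequence. Since $F_k$, $G_i$ and $A$ are compact, a subsequential limit would contradict (CQ). $\square$

*Example 3.13.* Let $h(x)=x^2\sin(1/x)$ with $h(0)=0$, and let $A=\{h'(0)\}=\{0\}$. Since $\partial^ch(0)=[-1,1]$, we obtain a problem in $\mathbb R^7$ with linear objectives, three everywhere differentiable and locally Lipschitz equality constraints, and $\Lambda_A=\emptyset$. The constraint gradients at $0$ are linearly independent. The vector $(1,0,\dots,0)$ is orthogonal to them, decreases every objective, and lies in the relative interior of $T^c(C,0)$. This is the qualification (CQ2) of [1], with relative interior in place of interior.

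It remains to show that the numbers of constraints in Theorem 3.7 cannot be lowered. With one constraint, the intermediate value theorem gives a very different answer.

THEOREM 3.14. *Let $h$ be Lipschitz near $0$, and let $A$ be nonempty, compact and convex. Then $A$ is 1-admissible if and only if it is a convexificator of $h$ at $0$.*

*Proof.* Let $A$ be a convexificator, and suppose that $0$ is a local minimizer without multipliers. For each sign $\sigma$, separate $0$ from the closed convex set

$$\operatorname{co}\big(\{\nabla f(0)\}\cup(-\sigma A_1)\big)+N^c(C,0).$$

This gives $d^\sigma\in T^c(C,0)$ with $\langle\nabla f(0),d^\sigma\rangle<0$ and $\min_{\zeta\in A_1}\sigma\langle\zeta,d^\sigma\rangle>0$. By the convexificator inequalities, there is $\kappa>0$ such that, for each sign, $\sigma h_1(td^\sigma)>2\kappa t$ for some arbitrarily small $t>0$.

Let $L$ be a Lipschitz constant of $h_1$ near $0$. We use Lemma 2.3 with $\varepsilon\le\kappa/L$ so small that $f$ decreases along the curves. Choose a small time $t^+$ as above for $d^+$, and then a much smaller time $t^-$ for $d^-$. Follow $d^-$ from $0$ for time $t^-$. We reach $z^-\in C$ with $h_1(z^-)<0$ and $f(z^-)<f(0)$. Then follow $d^+$ from $z^-$ for time $t^+$. The endpoint $z^+$ satisfies

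$$h_1(z^+)\ge\kappa t^+-L\|z^-\|>0.$$

So $h_1$ vanishes somewhere on the second curve, along which $f<f(0)$. Such points occur arbitrarily near $0$, a contradiction.

Conversely, suppose that $\max_{a\in A}\langle a,v\rangle<c<h^-(0;v)$ for some $v$ and $c$. Take $f(z)=-t$ and the closed convex set

$$C=\{(t,sv,y):\ s\ge0,\ y\le cs-t^2\}.$$

Since $h(sv)\ge cs$ for small $s\ge0$, feasible points near $0$ have $t=0$. So $0$ is a local minimizer. The tangent cone contains $(1,0,0)$, $(0,0,-1)$ and $(0,v,c)$. Testing (3.1) on these vectors gives, in turn, $\lambda=0$, $\gamma\ge0$ and $\gamma\le0$. Thus an admissible set satisfies the first convexificator inequality. The reflection $y\mapsto-y$ replaces $(h,A)$ by $(-h,-A)$ and gives the second. $\square$

*Example 3.15.* The semialgebraic function $h(\xi_1,\xi_2)=\max\{0,\min\{\xi_2,\xi_1^2\}\}$ is locally Lipschitz, with $\nabla h(0)=0$ and $\partial^ch(0)=\{0\}\times[0,1]$. By Theorems 3.14 and 3.7, the set $\{0\}$ is 1-admissible but not 2-admissible.

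Our last example shows that two constraints do not suffice for general Lipschitz functions.

*Example 3.16.* On $\mathbb R$, let

$$h(x)=\sum_{k\ge1}\max\{0,\ 64^{-k}-|x-8^{-k}|\}.$$

This function is Lipschitz, satisfies $0\le h(x)\le2x^2$, and vanishes when $2\cdot8^{-k}\le|x|\le4\cdot8^{-k}$. Since $\partial^ch(0)=[-1,1]$, the set $\{0\}$ is not 3-admissible. We show that it is 2-admissible.

Suppose that $0$ is a local minimizer without multipliers, and that $f(0)=0$. The convex cone

$$\{(\langle\nabla f(0),d\rangle+r,\ y_1(d),\ y_2(d)):\ d\in T^c(C,0),\ r\ge0\}$$

is then all of $\mathbb R^3$, because a nonzero functional that is nonnegative on it would give multipliers. In particular, Lemma 2.2 applies to the subspaces $\{y_1=0\}$, $\{y_2=0\}$ and their intersection.

By Lemmas 2.2 and 2.3, there is a curve in $C\cap\{y_1=y_2=0\}$ that starts at $0$ and has $f<0$ at positive times. At small positive times its points are infeasible, so $\max\{|x_1|,|x_2|\}>0$ there. By continuity, for large $k$ the curve contains points $z_k\to0$ at which this maximum equals $3\cdot8^{-k}$. By symmetry, and after passing to a subsequence, we may assume that $|x_2|$ attains the maximum.

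Choose $d\in T^c(C,0)$ with $\langle\nabla f(0),d\rangle<0$, $y_1(d)=1$ and $y_2(d)=0$. Using Lemma 2.3 with a small $\varepsilon\le1/2$, follow $d$ from $z_k$ inside $C\cap\{y_2=0\}$ for the time $\tau=8^{-k}/(\|d\|+1)$. The displacement is at most $8^{-k}$, so along this curve

$$f<0,\qquad h(x_2)=0=y_2,\qquad0\le h(x_1)\le32\cdot64^{-k}.$$

Meanwhile $y_1$ goes from $0$ to at least $\tau/2$, which exceeds $32\cdot64^{-k}$ for large $k$. Hence $y_1=h(x_1)$ somewhere on the curve. This gives feasible points with $f<0$ that tend to $0$, a contradiction.
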